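\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\defn}{\coloneqq}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\frob}{\mathsf{F}}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Diffusion Models Sample Low-Dimensional Data\\ From a Nearly Optimal Number of Random Bits}
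\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising diffusion probabilistic model (DDPM) with $T$ steps in $\R^d$ consumes $dT$ independent Gaussian variables, although data of intrinsic dimension $k$ carry only $\widetilde O(k)$ bits at polynomial resolution. Convergence theory has removed the ambient dimension from the number of steps, but not from the amount of randomness. How many random bits does a diffusion sampler need? We show that the answer is $k$, up to logarithmic factors. We construct an explicit noise generator with a seed of $k\cdot\mathrm{polylog}(dk/\varepsilon)$ bits. Driven by this noise and an accurate denoiser, the unmodified DDPM update samples every bounded target of intrinsic dimension $k$ to accuracy $\varepsilon$ in $\widetilde O(k/\varepsilon)$ steps, the rate known for independent Gaussian noise. No smoothness or cryptographic assumption is used. Sharing randomness between steps is essential: in high dimension, noise that is independent across steps requires $\Omega(kT)$ bits.
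\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models \citep{ho2020,song2021} turn noise into data by repeated calls to a learned denoiser. The data of interest usually lie near a set whose dimension $k$ is far below the ambient dimension $d$, and the samplers benefit from this without knowing the set \citep{li2024,huang2024,potaptchik2024}. In particular, DDPM reaches accuracy $\varepsilon$ in $\widetilde O(k/\varepsilon)$ steps \citep{li2025,liang2025}. This paper concerns the other resource that a sampler consumes, namely randomness.

To be concrete, take signal-to-noise ratios $\tau_0<\dots<\tau_T$ and denoisers $\widehat m_0,\dots,\widehat m_T$. After a rescaling of its iterates, DDPM starts from $\theta_0=0$ and computes
\begin{align}\label{eq:ddpm}
\theta_{n+1}=\theta_n+(\tau_{n+1}-\tau_n)\,\widehat m_n(\theta_n)+\sqrt{\tau_{n+1}-\tau_n}\;\xi_n,\quad 0\le n<T,
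\qquad \widehat X=\widehat m_T(\theta_T).
\end{align}
The noise vectors $\xi_n$ are normally independent draws from $\mathcal N(0,I_d)$, so one sample costs $dT$ random numbers. Even the so-called deterministic samplers draw $d$ random numbers at initialization.

This is much more than the output contains. At polynomial resolution, a point of a $k$-dimensional set is described by $\widetilde O(k)$ bits. Autoregressive models have no such gap, because their conditional probabilities allow sampling with about as many bits as the entropy \citep{knuth1976,han1997}. A denoiser supplies neither such probabilities nor coordinates on the support, and the support may span all of $\R^d$.

There is evidence that most of the noise is redundant. \citet{ohayon2025} found that image quality survives when each $\xi_n$ is picked from a small fixed codebook, and they left a theoretical explanation open. Their codebooks, however, are themselves made of more than $dT$ independent Gaussians. \citet{choi2025} proved that random signs can replace Gaussians under Lipschitz assumptions, which still takes $dT$ bits. We know of no guarantee for general low-dimensional targets in which a diffusion sampler uses $o(d)$ random bits in total. We therefore ask:
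\begin{center}
\textit{Can the randomness of a diffusion sampler scale with the intrinsic dimension of the data?}
\end{center}

\paragraph{Our contribution}
We show that it can, with no change to the update \eqref{eq:ddpm}. We give an explicit generator that produces all of the noise from a seed of length
\[
k\cdot\mathrm{polylog}(dk/\varepsilon).
\]
The same generator works for all targets of intrinsic dimension at most $k$, and the iteration complexity remains $\widetilde O(k/\varepsilon)$. The seed length is optimal up to logarithmic factors among all sampling algorithms. For small $\varepsilon$ it amounts to far less than one bit per step.

The generator adds a long seed, shared by many steps, to short seeds that are refreshed often. We prove that some sharing is necessary. When $d$ is large, a generator whose steps are independent needs $\Omega(kT)$ bits.

\section{Preliminaries and problem setup}\label{sec:setup}

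Throughout, $|\cdot|$ is the Euclidean norm, and $C,c>0$ are absolute constants that may change between occurrences. We fix an integer $L\ge\log_2(dT)$, which accounts for all logarithmic factors.

\paragraph{Forward process.}
Let $X\sim\mu$, where the support $\cX$ of $\mu$ lies in the unit ball of $\R^d$. The observation at signal-to-noise ratio $\tau$ is $\tau X+\sqrt\tau Z$, with $Z\sim\mathcal N(0,I_d)$ independent of $X$. Given the value $\theta$ of this observation, the posterior of $X$ and the exact denoiser are
\begin{align}\label{eq:posterior}
p_{\theta,\tau}(\dd x)\propto e^{\ip{\theta}{x}-\tau|x|^2/2}\mu(\dd x),
\qquad m^\star_\tau(\theta)\defn\int x\,p_{\theta,\tau}(\dd x).
\end{align}

\paragraph{Reverse process.}
Put $\overline\alpha_n=\tau_n/(1+\tau_n)$. In the variables $\theta_n/\sqrt{\tau_n(1+\tau_n)}$, the recursion \eqref{eq:ddpm} is the update of \citet{ho2020} with the posterior variance and with time indexed from noise to data; see also \citet{montanari2023}. We use the geometric schedule
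\begin{align}\label{eq:schedule}
\tau_n=2^{-6L+n/N},\qquad N\defn\frac{T}{12L}.
\end{align}
Thus the run consists of $12L$ \emph{epochs} of $N$ steps, and $\tau$ doubles in each epoch. We measure the error of the denoiser by the average error in the predicted noise along the run,
\begin{align}\label{eq:score}
\esc\defn\frac1T\sum_{n=0}^{T}\sqrt{\tau_n}\;\E\big|\widehat m_n(\theta_n)-m^\star_{\tau_n}(\theta_n)\big|.
\end{align}

\paragraph{Intrinsic low-dimensional structure.}
Following \citet{li2024}, we use covering numbers at a polynomially small scale. For an integer $k\ge1$, we say that $\mu$ has \emph{intrinsic dimension at most $k$} if there is a set $\cC\subseteq\cX$ with
\begin{align}\label{eq:cover}
\log|\cC|\le kL
\qquad\text{and}\qquad
\max_{x\in\cX}\min_{u\in\cC}|x-u|\le2^{-6L}.
\end{align}
For example, every distribution on the unit ball of a $j$-dimensional subspace satisfies this with $k=O(j)$. The definition also covers manifolds, unions of manifolds and arbitrary sets of at most $e^{kL}$ points.

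\paragraph{Noise generator.}
For sufficiently large absolute integer constants $C_B$ and $C_K$, set
\begin{align}\label{eq:params}
q=12L,\qquad b=44L,\qquad B=C_BkL^2,\qquad K=C_KBqb .
\end{align}
We take $T$ to be a multiple of $12LB$ and split every epoch into $B$ consecutive \emph{blocks} of $M\defn N/B$ steps.

Let $\mathbb F$ be the field with $2^b$ elements. Read an element of $\mathbb F$ as a sign together with an integer $0\le i<2^{b-1}$. Let $\mathsf Q:\mathbb F\to\R$ return that sign times the standard normal quantile of order $\frac12+i2^{-b}$. Each epoch then generates its noise as follows, independently of the other epochs.
\begin{itemize}
\item Label the $dN$ noise coordinates of the epoch by distinct elements of $\mathbb F$.
\item (\textbf{Long seed}) Draw a uniformly random polynomial $S$ over $\mathbb F$ of degree less than $K$.
\item (\textbf{Short seeds}) Draw independent uniformly random polynomials $Y_0,\dots,Y_{B-1}$ of degree less than $q$.
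\item If the coordinate with label $a$ belongs to block $j$, give it the value $\mathsf Q\big(S(a)+Y_j(a)\big)$.
\end{itemize}
The whole run uses $12L(K+Bq)b=O(kL^6)$ random bits. Each noise coordinate costs $O(K)$ field operations and one quantile evaluation. The generator knows nothing about the target except the bound $k$.

\section{Results}

A sampler with a finite seed has finitely many outputs, so it cannot approach a continuous distribution in total variation (TV). We use the natural substitute: the output should agree with a true sample up to the resolution $2^{-L}\le1/(dT)$, except with small probability.

\begin{theorem}\label{thm:main}
Let $\mu$ be supported in the unit ball and have intrinsic dimension at most $k$. Run \eqref{eq:ddpm} with the schedule \eqref{eq:schedule} and the generator of Section~\ref{sec:setup}, which uses $O(kL^6)$ random bits. Then the output $\widehat X$ can be coupled with $X\sim\mu$ so that
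\begin{align}\label{eq:main}
\bP\big\{|\widehat X-X|>2^{-L}\big\}\le C\bigg(\frac{kL^3}{T}+\sqrt k\,L^{3/2}\,\esc\bigg).
\end{align}
\end{theorem}

The first term has the order $\widetilde O(k/T)$ that \citet{li2025} and \citet{liang2025} obtained with $dT$ independent Gaussians. The seed length depends on $T$ and $d$ only through $L$. We now discuss the consequences of the theorem and its sharpness.

\paragraph{Low-dimensional adaptation of the seed.}
Taking $M$ of order $1/\varepsilon$ gives the following statement, in which $L$ can be chosen of order $\log(dk/\varepsilon)$.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon\in(0,1/2)$. Suppose that $\widehat m_T$ takes values in the unit ball and that $\esc\le c\varepsilon/\sqrt{kL^3}$. Then $T=O(kL^3/\varepsilon)$ steps and $O(kL^6)$ bits give an output whose law is within $\varepsilon$ of $\mu$ in $1$-Wasserstein distance. If distinct points of $\cX$ are more than $2^{1-L}$ apart, the point of $\cX$ nearest to $\widehat X$ has a law within $\varepsilon$ of $\mu$ in TV.
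\end{corollary}

\paragraph{The denoiser error.}
The error \eqref{eq:score} is taken along the sampler's own iterates, and any uniform error bound controls it. An error bound under the Gaussian forward process cannot take its place. Indeed, a sampler with a finite seed queries only finitely many points, and a denoiser can be changed at all of them without affecting its forward error.

On the other hand, the proof is unaffected if a fixed offset in $\mathbb F$ is added at each coordinate before $\mathsf Q$ is applied. The average of $\esc$ over all choices of offsets equals its value under fully independent quantized noise.

\paragraph{Comparison with lower bounds.}
Call a sampler \emph{successful} on $\mu$ if its output can be coupled with $X\sim\mu$ so that $|\widehat X-X|\le2^{-L}$ with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
Let $L\ge3$.
\begin{itemize}
\item[(a)] If $d\ge2k$, there is a target of intrinsic dimension at most $k$ on which every successful algorithm needs a seed of at least $kL-1$ bits.
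\item[(b)] Let $d\ge CT(kL)^2$. Consider a generator whose outputs $\xi_0,\dots,\xi_{T-1}$ are independent and satisfy $\E\xi_n=0$, $\E\xi_n\xi_n^\top\preceq I_d$ and $\bP\{|\xi_n|^2\ge d/2\}\ge0.9$. Suppose that \eqref{eq:ddpm}, with this noise, the schedule \eqref{eq:schedule} and exact denoisers, is successful on every target of intrinsic dimension at most $k$. Then the seed has at least $kLT/12$ bits.
\end{itemize}
\end{theorem}

Part (a) is a counting bound, and it shows that Theorem~\ref{thm:main} is optimal up to a factor $O(L^5)$. Part (b) rules out the obvious approach of giving each step its own short seed. If a noise vector has few possible values, the target can contain an atom aligned with each of them. One step then inflates the posterior weight of such an atom, and the sampler never leaves its neighborhood.

\paragraph{The roles of the two seeds.}
Our proof follows the posterior \eqref{eq:posterior} along the run and shows that it is almost a martingale. Over one block, the change in the posterior is close to a polynomial of logarithmic degree in the noise. A short seed therefore gives it the correct mean, however many steps the block contains. The approximation fails only at points that are aligned with the noise. The long seed ensures that the total weight gained by such points over an epoch is negligible.

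\section{Other related works}

\paragraph{Convergence under low-dimensional structure.}
Besides the works already cited, \citet{wainwright2026} bounds the discretization error by rate-distortion and metric entropy, \citet{chen2026} obtain polylogarithmic dependence on the accuracy with a modified sampler, and \citet{xun2026} prove lower bounds on the number of queries. These results count denoiser calls and treat randomness as free. The posterior martingale is the stochastic localization process of \citet{eldan2013}. Charging discretization error to the decrease of the posterior variance, as we do in Lemma~\ref{lem:gauss}, goes back to \citet{benton2024} and is also used by \citet{li2025}.

\paragraph{Reducing the noise of a sampler.}
\citet{karimian2026} study diffusion restricted to a linear subspace of retained directions, under spectral decay. \citet{giles2019} count random bits in multilevel Monte Carlo for stochastic differential equations. \citet{deng2026} report that the choice of pseudorandom source can affect diffusion training and generation.

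\paragraph{Unconditional pseudorandomness.}
Random polynomials are the standard source of bounded independence \citep{joffe1974}, and polynomial approximation is the standard way to use it \citep{diakonikolas2010}. We obtain the approximation by truncating a Taylor series in a disc where the normalizing constants do not vanish, in the spirit of \citet{barvinok2016}. The combination of one long seed with many short ones recalls \citet{nisan1996}. Their seed is at least as long as the state of the computation, which here has $d$ coordinates. Generators for polytopes with $m$ facets have seeds polynomial in $\log m$ \citep{harsha2012,odonnell2022}. Those results concern fixed linear tests, whereas \eqref{eq:ddpm} feeds the denoiser back into the state at every step.

\section{Discussion}

We have determined the number of random bits needed for diffusion sampling of low-dimensional data, up to logarithmic factors. The optimum is attained by DDPM itself, at its usual rate of convergence, through a change of noise generator alone.

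Three questions remain. First, the gap of $L^5$ between our bounds is too large for the construction to save bits at present image sizes, and it would be useful to close it. Second, the denoiser error in \eqref{eq:main} carries a factor $\sqrt k$ that is absent for independent Gaussian noise. We do not know whether short seeds force this loss. Third, our proof relies on noise injected throughout the run, and it does not say whether the initial point of a deterministic sampler can be generated from $\widetilde O(k)$ bits.

\appendix

\section{Analysis}

\subsection{Preliminaries}

Set
\[
\delta\defn2^{-10L},\qquad \Lambda\defn10kL,\qquad r\defn C_r\sqrt\Lambda,\qquad R\defn2r,\qquad \alpha\defn\frac{2R^2}{B}.
\]
The constant $C_r$ is fixed in Lemma~\ref{lem:tail}. We then choose $C_B$ so that $q\alpha$ is below a sufficiently small absolute constant, and finally we choose $C_K$. In particular $R^2\le B\le T\le2^L$, $e^{-\Lambda}\le\delta$ and $|\cC|\le e^{\Lambda/10}$.

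\paragraph{Properties of the noise.}
A uniformly random polynomial of degree less than $j$ takes independent uniform values at any $j$ distinct points. Hence, given $S$, the blocks of an epoch are independent, and the coordinates within each block are $q$-wise independent. Given all the short seeds, the coordinates of the epoch are $K$-wise independent. In both cases each coordinate has the law $\nu$ of $\mathsf Q$ at a uniform point.

A variable $\xi\sim\nu$ is obtained from $g\sim\mathcal N(0,1)$ by rounding $|g|$ down to the endpoint of one of $2^{b-1}$ equally likely cells. The value of $g^2$ on a cell is at most the value of $\xi^2$ on the next cell. Therefore
\begin{align}\label{eq:quant}
\E(g-\xi)^2\le\E g^2-\E\xi^2\le\E\big[g^2;\ |g|\text{ lies in the last cell}\big]\le3\cdot2^{-b/2}.
\end{align}
Also $\nu$ is symmetric and $|\xi|\le\min\{|g|,\sqrt{2b}\}$. So if $j$ is even and a vector $\xi$ has $j$-wise independent coordinates of law $\nu$, expanding the power gives
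\begin{align}\label{eq:moment}
\E\ip{a}{\xi}^j\le|a|^j\,\E g^j\le(j|a|^2)^{j/2}\qquad\text{for every fixed }a.
\end{align}

\paragraph{Auxiliary runs.}
We rescale every epoch to have length one. Its step sizes become $h_n=2^{n/N}(2^{1/N}-1)\le2/N$, and each block has length at most $2/B$. Since $\sum_{n<N}\sqrt{h_n}\le\sqrt N$, we always have
\begin{align}\label{eq:crude}
2^{-3L}\sum_{n<N}\sqrt{h_n}\,|\xi_n|\le2^{-3L}\sqrt{2bdN}\le1 .
\end{align}

Consider an epoch or a single block, with its steps numbered from zero. Write $t_n=\sum_{i<n}h_i$ and $W_n=\sum_{i<n}\sqrt{h_i}\,\xi_i$. The \emph{run from $\pi$ with perturbations $(e_n)$}, for a compactly supported probability measure $\pi$, is defined by $\vartheta_0=0$ and
\begin{align}\label{eq:run}
\rho_n(z)=\frac{e^{\ip{\vartheta_n}{z}-t_n|z|^2/2}}{\int e^{\ip{\vartheta_n}{v}-t_n|v|^2/2}\pi(\dd v)},\qquad
\pi_n=\rho_n\pi,\qquad
\vartheta_{n+1}=\vartheta_n+h_nm_n+\sqrt{h_n}\,\xi_n+e_n .
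\end{align}
Here $m_n$ is the mean of $\pi_n$, and we put $V_n=\int|v-m_n|^2\pi_n(\dd v)$. The ratio $\rho_n(z)$ is defined for every $z$, including points outside the support. A run restarted from $\pi_n$ is again a run, and the ratios of the two pieces multiply.

The alignment of a point $z$ with the noise of a block is measured by
\[
\Gamma(z)\defn\sum_{n=1}^M\varphi\big(\ip{W_n}{z}\big),\qquad \varphi(u)\defn(80u)^q\cosh u .
\]
If the coordinates of the block are fully independent with law $\nu$ and $|z|\le R$, then \eqref{eq:moment} and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:iid}
\E\Gamma(z)\le2M(80^2\cdot2q\alpha)^{q/2}\le2M2^{-q}\le\delta .
\end{align}

\paragraph{Lemmas for one block.}
In the next two lemmas the run covers one block, $\pi$ is supported in $\{|v|\le R\}$, and $z$ is any point with $|z|\le R$.

\begin{lemma}\label{lem:gauss}
With independent standard Gaussian noise and no perturbations, $\E V_M\le V_0$ and
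\[
\E\rho_M(z)\le1+C_1\frac{V_0-\E V_M}{N}+C\delta
\]
for an absolute constant $C_1$.
\end{lemma}

\begin{lemma}\label{lem:block}
Let the noise have $q$-wise independent coordinates of law $\nu$, and let the perturbations be arbitrary random vectors. Put
\[
\gamma\defn\int\Gamma\,\dd\pi+R\sum_{n<M}|e_n|,\qquad G\defn\{\gamma\le1/100\},\qquad\chi\defn\E\min\{1,\gamma\}.
\]
There are an absolute constant $C_2\ge1$ and a number $D$, not depending on $z$, such that
\[
\E[\rho_M(z)\ind_G]\le(1+D)\big(1+C_2\E\Gamma(z)\big),
\qquad
0\le D\le C_1\frac{V_0-\E V_M}{N}+C(\chi+\delta).
\]
\end{lemma}

\paragraph{Lemmas for one epoch.}
Now let the noise come from one epoch of the generator. In Lemmas~\ref{lem:long} and~\ref{lem:epoch}, $A\subseteq\{|v|\le R\}$ is a fixed set. We assume that it has a subset $A_0$ with $|A_0|\le e^{\Lambda/10}$ such that every point of $A$ is within $2^{-3L}$ of $A_0$. Let $\cZ\defn\{(v+v')/2:v,v'\in A\}$, which contains $A$. Write $\Gamma_j$ for the function $\Gamma$ of block $j$, and define
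\[
\overline\Gamma_j(z)\defn\E[\Gamma_j(z)\mid S],\qquad F_j(z)\defn\prod_{i<j}\big(1+C_2\overline\Gamma_i(z)\big).
\]

\begin{lemma}\label{lem:long}
There is an event $\cS$, determined by $S$, such that $\bP(\cS)\ge1-\delta$ and $\E[(F_B(z)-1)\ind_\cS]\le CB\delta$ for every $z\in\cZ$.
\end{lemma}

\begin{lemma}\label{lem:epoch}
Consider a run over the epoch from a measure $\pi$ with $\pi(A)=1$. Suppose that the perturbations in block $j$ are functions of $S,Y_0,\dots,Y_j$. Then there is a random variable $w\in[0,1]$ such that
\[
\sup_{z\in\cZ}\E[w\rho_N(z)]\le1+CB\delta,
\qquad
\E[1-w]\le C\frac{R^2}{N}+C\,\E\min\Big\{1,R\sum_{n<N}|e_n|\Big\}.
\]
\end{lemma}

The last lemma lets us discard distant points.

\begin{lemma}\label{lem:tail}
Suppose that $\int e^{|v|^2/16}\pi(\dd v)\le e^{2\Lambda}$, and that the support of $\pi$ lies within $2^{-3L}$ of a set of at most $e^{\Lambda/10}$ points. If $C_r$ is large enough, then for any run from $\pi$ over the epoch there is an event $\cE$ with $\bP(\cE^{\mathrm c})\le\delta+R\sum_{n<N}\E|e_n|$ on which
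\begin{align}\label{eq:tail}
|\vartheta_n-W_n|\le r
\quad\text{and}\quad
\int_{|v|>r/2}e^{t_n|v|^2/2+|v|+1}\,\pi_n(\dd v)\le\delta
\qquad\text{for all }n\le N.
\end{align}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Call a state $(\theta,\tau)$ \emph{localized} if some $x_0\in\cC$ satisfies
\begin{align}\label{eq:loc}
\int e^{\tau|x-x_0|^2/16}\,p_{\theta,\tau}(\dd x)\le e^{2\Lambda}.
\end{align}
We show that an epoch started from a localized state nearly preserves the expected posterior, and that it is likely to end in a localized state.

\paragraph{Step 1: rescaling and restriction.}
Fix an epoch, condition on all earlier ones, and suppose that its initial state $(\theta,\tau)$ satisfies \eqref{eq:loc}. In Steps 1--3 we number the steps of this epoch from zero. Change variables to
\[
v=\sqrt\tau\,(x-x_0),\qquad \vartheta_n=\frac{\theta_n-\theta-(\tau_n-\tau)x_0}{\sqrt\tau}.
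\]
The sampler becomes a run \eqref{eq:run} whose measures are the images $p_n$ of the posteriors $p_{\theta_n,\tau_n}$. Its perturbations satisfy
\[
|e_n|\le\frac2N\sqrt{\tau_n}\,\big|\widehat m_n(\theta_n)-m^\star_{\tau_n}(\theta_n)\big|.
\]
Since $\tau\le2^{6L}$, each point $v$ of the rescaled support is within $2^{-3L}$ of its nearest point $\widetilde v$ in the rescaled net. Hence Lemma~\ref{lem:tail} applies to $p_0$ and provides an event $\cE$. Put
\[
\eta\defn\frac{R^2}{N}+R\sum_{n<N}\E|e_n|,
\]
and note that $T\delta\le\eta$ and $\bP(\cE^{\mathrm c})\le\eta$.

Let $A$ be the set of support points with $|\widetilde v|\le r$, and let $A_0$ be the set of net points in $A$. Points of $A$ have norm at most $R$, and the other support points have norm greater than $r/2$. By \eqref{eq:loc}, $p_0(A^{\mathrm c})\le e^{2\Lambda-r^2/64}\le\delta$.

The conditioned measures $\pi_n\defn p_n(\cdot\mid A)$ form a run from $\pi\defn\pi_0$ with the same $\vartheta_n$. Its perturbations are
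\[
e_n'=e_n+h_n\Big(\int v\,\dd p_n-\int v\,\dd\pi_n\Big).
\]
On $\cE$, \eqref{eq:tail} gives $p_n(A^{\mathrm c})\le\delta$ and $|e_n'-e_n|\le h_n(1+R)\delta$. Thus $\E\min\{1,R\sum_n|e_n'|\}\le C\eta$. Let $\rho_n$ denote the ratios of this restricted run. Lemma~\ref{lem:epoch} gives $w\in[0,1]$ with
\begin{align}\label{eq:w}
\sup_{z\in\cZ}\E[w\rho_N(z)]\le1+CB\delta,\qquad\E[1-w]\le C\eta .
\end{align}

\paragraph{Step 2: the expected posterior.}
For every Borel set $U$, \eqref{eq:w} yields
\[
\E\pi_N(U)\le\E[1-w]+\int_U\E[w\rho_N(v)]\,\pi(\dd v)\le\pi(U)+C\eta .
\]
We also have $\TV(p_0,\pi)\le\delta$ and $\E\,\TV(p_N,\pi_N)\le\delta+\bP(\cE^{\mathrm c})$. Consequently,
\begin{align}\label{eq:mart}
\TV(\E p_N,p_0)\le C\eta .
\end{align}

\paragraph{Step 3: localization at the end of the epoch.}
We use the Hellinger affinity argument for maximum likelihood over a net, as in \citet{barron1991}. Let $u^\star$ maximize $\rho_N$ over $A_0$. On $\cE$, the bounds \eqref{eq:crude} and \eqref{eq:tail} show that $|\log\rho_N(v)-\log\rho_N(\widetilde v)|\le2$ for $v\in A$. Hence $\rho_N(v)\le e^2\rho_N(u^\star)$. Since $t_N=1$, the parallelogram identity gives
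\[
\rho_N(v)\,e^{|v-u^\star|^2/8}
\le e\sqrt{\rho_N(v)\rho_N(u^\star)}\;e^{|v-u^\star|^2/8}
=e\,\rho_N\Big(\frac{v+u^\star}2\Big).
\]
Therefore, on $\cE$,
\[
\int_Ae^{|v-u^\star|^2/8}p_N(\dd v)\le J\defn e\sum_{u\in A_0}\int\rho_N\Big(\frac{v+u}2\Big)\pi(\dd v).
\]
By \eqref{eq:w} we have $\E[wJ]\le Ce^{\Lambda/10}$, so
\[
\bP\{J>e^{2\Lambda}/2\}\le\E[1-w]+2e^{-2\Lambda}\E[wJ]\le C\eta .
\]
For support points $v\notin A$ we have $|v-u^\star|\le|v|+r\le2|v|+1$. Their contribution to $\int e^{|v-u^\star|^2/8}\dd p_N$ is thus at most $\delta$ on $\cE$, by \eqref{eq:tail}. The signal-to-noise ratio has doubled, so this integral is the left side of \eqref{eq:loc} for the final state, with the center corresponding to $u^\star$. We conclude that
\begin{align}\label{eq:stay}
\bP\{\text{the final state of the epoch is not localized}\}\le C\eta .
\end{align}

\paragraph{Step 4: summing over epochs.}
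The initial state $(0,2^{-6L})$ is localized, and its posterior is within $2^{-6L}$ of $\mu$ in TV. Stop the sequence of posteriors at the first epoch boundary where the state is not localized. The expected sum of $\eta$ over the epochs executed before stopping is at most
\[
\frac{12LR^2}{N}+\frac{2RT}{N}\esc\le C\Delta,
\qquad\text{where}\quad\Delta\defn\frac{kL^3}{T}+\sqrt k\,L^{3/2}\esc .
\]
By \eqref{eq:mart}, the expectation of the stopped posterior is within $C\Delta$ of $\mu$. By \eqref{eq:stay}, with probability at least $1-C\Delta$ all the boundary states are localized, including the last. Hence $\TV(\E p_{\theta_T,\tau_T},\mu)\le C\Delta$.

Given the run, draw $X'\sim p_{\theta_T,\tau_T}$, and couple it with $X\sim\mu$ so that $\bP\{X'\ne X\}\le C\Delta$. Suppose that the last state is localized with center $x_0$. Jensen's inequality gives $\tau_T|m^\star_{\tau_T}(\theta_T)-x_0|^2\le32\Lambda$. Markov's inequality gives $\tau_T|X'-x_0|^2\le48\Lambda$ with conditional probability at least $1-\delta$. Finally, by \eqref{eq:score}, $\sqrt{\tau_T}\,|\widehat X-m^\star_{\tau_T}(\theta_T)|\le T$ with probability at least $1-\esc$. When all these events hold,
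\[
|\widehat X-X|\le(13\sqrt\Lambda+T)\,2^{-3L}\le2^{-L}.
\]
This proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Take a maximal subset of the unit ball with pairwise distances greater than $2^{1-L}$. By comparing volumes, it has at least $2^{(L-1)d}\ge2^{kL}$ points. Let $\mu$ be uniform on $2^{kL}$ of them. An algorithm with $s$ bits has at most $2^s$ outputs, and each is within $2^{-L}$ of at most one atom. Success therefore requires $2^{s-kL}\ge1/2$.

\paragraph{Part (b).}
At least $(2L-3)N\ge T/12$ steps satisfy $2\le\tau_n<2^{2L-2}$. We show that at each of them $\xi_n$ takes at least $2^{kL}$ values. By independence, the noise sequence then takes at least $2^{kLT/12}$ values, which proves the claim.

Suppose that $\xi_n$ takes fewer values at one such step, and put $a=\tau_n^{-1/2}$. Fix a unit vector $u$. To each nonzero value $\xi$ of $\xi_n$ associate the point
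\[
x_\xi=a\Big(u+\frac{\xi}{10|\xi|}\Big).
\]
Let $\mu$ put mass $0.9$ at the origin and spread the rest uniformly over these points. This target lies in the unit ball and has intrinsic dimension at most $k$. Moreover,
\[
\ip{x_\xi}{x_{\xi'}}\ge0.79a^2,\qquad \tfrac12|x_\xi|^2\le0.605a^2,\qquad\ip{x_\xi}{u}\ge0.9a .
\]

Write $x^\star=x_{\xi_n}$ and $\sigma_j=\tau_j/\tau_n$. Given a nonzero value of $\xi_n$, the sequence
\[
H_j\defn\sum_{i<j,\ i\ne n}\sqrt{\tau_{i+1}-\tau_i}\,\ip{\xi_i}{x^\star}
\]
is a martingale with $\E H_j^2\le1.21\sigma_j$. Apply Kolmogorov's maximal inequality on each dyadic range of $\sigma_j$. For a large constant $C_3$, we get $|H_j|\le C_3+0.1\sigma_j$ for all $j>n$, except with probability
\[
\sum_{i\ge0}\frac{1.21\cdot2^{i+1}}{(C_3+0.1\cdot2^i)^2}\le0.1 .
\]
With probability at least $0.7$, this bound holds together with $|\xi_n|^2\ge d/2$ and $|\ip{\xi_n}{u}|\le4$. We work on that event. As $a^2(\tau_{n+1}-\tau_n)\ge1/T$, the noise of step $n$ contributes at least $c\sqrt{d/T}$ to $\ip{\theta_j}{x^\star}$ for every $j>n$.

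We prove by induction that the posterior mass of the origin is at most $0.1$ at every step $j>n$. The denoiser always has nonnegative inner product with $x^\star$. At the steps $n<i<j$ this inner product is at least $0.9\cdot0.79a^2\ge0.71a^2$, by the induction hypothesis. Using $\sigma_{n+1}\le2$, we obtain
\begin{align*}
\log\frac{p_{\theta_j,\tau_j}(\{x^\star\})}{p_{\theta_j,\tau_j}(\{0\})}
&\ge-kL-\log9+c\sqrt{d/T}+H_j+0.71(\sigma_j-2)-0.605\sigma_j\\
&\ge c\sqrt{d/T}-kL-C_3-4\ \ge\ \log9,
\end{align*}
where the last step uses $d\ge CT(kL)^2$. This completes the induction.

It follows that $\ip{\widehat X}{u}\ge0.81a>2^{-L}$ with probability at least $0.7$, whereas $X=0$ with probability $0.9$. Every coupling therefore fails with probability at least $0.6$, a contradiction. \qed

\section{Proof of lemmas and corollaries}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Condition on the first $n$ steps, and let $g\sim\mathcal N(0,I_d)$ be the next noise vector. For independent $v,v'\sim\pi_n$, put
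\[
a=\sqrt{h_n}(v-m_n),\qquad a'=\sqrt{h_n}(v'-m_n),\qquad y=\sqrt{h_n}(z-m_n),\qquad\Sigma_n=\E_a[aa^\top].
\]
The three vectors have norm at most $2\sqrt\alpha\le1$, and $\E_aa=0$. By \eqref{eq:run},
\[
\frac{\rho_{n+1}(z)}{\rho_n(z)}=\frac{e^{\ip{g}{y}-|y|^2/2}}{H},
\qquad H\defn\E_a\,e^{\ip{g}{a}-|a|^2/2},
\]
and $H\ge1/2$ by Jensen's inequality. The expectation of this ratio is $\E'[1/H]$, where $\E'$ takes $g\sim\mathcal N(y,I_d)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we find
\begin{align*}
0\le\E'H-1&=\E_a e^{\ip{a}{y}}-1\le\|\Sigma_n\|,\\
\mathrm{Var}'(H)&=\E_{a,a'}\big[e^{\ip{a+a'}{y}}(e^{\ip{a}{a'}}-1)\big]
\le\big|\E_a[a(e^{\ip{a}{y}}-1)]\big|^2+e^2\,\E_{a,a'}\ip{a}{a'}^2\le C\|\Sigma_n\|_\frob^2 .
\end{align*}
The last step uses Cauchy--Schwarz for the first term and $\E\ip{a}{a'}^2=\|\Sigma_n\|_\frob^2$ for the second. Since $1/H\le2-H+2(H-1)^2$, it follows that
\begin{align}\label{eq:onestep}
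\E_g\big[\rho_{n+1}(z)/\rho_n(z)\big]\le1+C\|\Sigma_n\|_\frob^2 .
\end{align}

Next let $U=\sqrt{h_n}(m_{n+1}-m_n)$, so that $HU=\E_a[ae^{\ip{g}{a}-|a|^2/2}]$. Then
\[
\|\Sigma_n\|_\frob^2=\E_g\big[H\ip{U}{\Sigma_ng}\big]
\le(\E_g|U|^2)^{1/2}(\E_gH^4)^{1/4}(\E_g|\Sigma_ng|^4)^{1/4}
\le C(\E_g|U|^2)^{1/2}\|\Sigma_n\|_\frob .
\]
We have $V_{n+1}=\int|v-m_n|^2\dd\pi_{n+1}-|U|^2/h_n$. Applying \eqref{eq:onestep} at $z=v$ inside this integral gives
\begin{align}\label{eq:var}
h_n(V_n-\E_gV_{n+1})\ge(c-Ch_nR^2)\|\Sigma_n\|_\frob^2\ge\frac c2\|\Sigma_n\|_\frob^2 ,
\end{align}
because $h_nR^2\le\alpha$ is small. Hence $0\le\sum_{n<M}\E\|\Sigma_n\|_\frob^2\le C(V_0-\E V_M)/N$.

Finally, Jensen's inequality in the denominator of \eqref{eq:run} gives $\rho_n(z)\le2e^u$, where $u=\ip{W_n}{z-m_0}$ is a centered Gaussian of variance at most $4\alpha$. Thus
\[
\E(\rho_n(z)-6)_+\le2\E[e^u;\,u>1]\le2e^{1-q}\,\E e^{qu}\le\delta.
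\]
Summing \eqref{eq:onestep} and using $\|\Sigma_n\|_\frob\le h_nR^2$, we get
\[
\E\rho_M(z)-1\le C\sum_{n<M}\E\big[\rho_n(z)\|\Sigma_n\|_\frob^2\big]
\le6C\sum_{n<M}\E\|\Sigma_n\|_\frob^2+C\alpha^2\delta .
\]
The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

\paragraph{Step 1: the run as a holomorphic map.}
Consider tuples $f=(f_0,\dots,f_M)$ of complex functions in $L^1(\pi)$, with the norm $\|f\|=\max_n\|f_n\|_{L^1(\pi)}$. For $\|f-1\|<1/4$, define $\beta_0=0$ and
\[
\lambda_n(\dd v)=f_n(v)\,e^{\beta_n\cdot v-t_n|v|^2/2}\pi(\dd v),\qquad
Z_n=\int\dd\lambda_n,\qquad
\mathsf m_n=\frac1{Z_n}\int v\,\dd\lambda_n,\qquad
\beta_{n+1}=\beta_n+h_n\mathsf m_n ,
\]
where the dot product is bilinear. If $|\mathsf m_i|\le2R$ for all $i<n$, the exponent has modulus at most $3\alpha$. For small $\alpha$ this gives $|Z_n-1|\le0.3$ and $|\mathsf m_n|\le1.3R/0.7\le2R$. By induction these bounds hold for every $n$. Hence the functions
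\[
\Psi_z(f)\defn\frac{e^{\beta_M\cdot z-t_M|z|^2/2}}{Z_M},
\qquad
\Psi_V(f)\defn\frac1{R^2}\Big(\frac1{Z_M}\int|v|^2\dd\lambda_M-\mathsf m_M\cdot\mathsf m_M\Big)
\]
are holomorphic and bounded by $6$ on $\{\|f-1\|<1/4\}$. By Cauchy's estimate they are $48$-Lipschitz on $\{\|f-1\|\le1/8\}$.

The actual run corresponds to
\[
f^\circ_n(v)\defn\exp\Big\langle W_n+\sum_{i<n}e_i,\ v\Big\rangle .
\]
Whenever $\|f^\circ-1\|<1/4$, we have $\rho_M(z)=f^\circ_M(z)\Psi_z(f^\circ)$ and $V_M=R^2\Psi_V(f^\circ)$.

\paragraph{Step 2: polynomial approximation.}
Let $E_q(u)=\sum_{j<q}u^j/j!$, so that $|e^u-E_q(u)|\le\varphi(u)$ for real $u$. For $\zeta\in\mathbb C$, put $f^\zeta_n(v)=E_q(\zeta\ip{W_n}{v})$. Define
\[
\kappa\defn\max\Big\{|\ip{W_M}{z}|,\ \max_n\|\ip{W_n}{\cdot}\|_{L^q(\pi)}\Big\}.
\]
The definition of $\Gamma$ and the moment bound \eqref{eq:moment} give
\begin{align}\label{eq:kappa}
(80\kappa)^q\le\int\Gamma\,\dd\pi+\Gamma(z),
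\qquad
\E(80\kappa)^q\le(M+1)(80^2q\alpha)^{q/2}\le\delta .
\end{align}
We have $\|f^\zeta-1\|\le e^{|\zeta|\kappa}-1$. So $\psi(\zeta)\defn f^\zeta_M(z)\Psi_z(f^\zeta)$ is holomorphic and bounded by $7$ on $\{|\zeta|\le1/(40\kappa)\}$, and its Taylor coefficients satisfy $|\psi_j|\le7(40\kappa)^j$.

The value $\psi(\zeta)$ depends on $\zeta$ and the noise $\xi$ only through $\zeta\xi$, and it is holomorphic in $\zeta\xi\in\mathbb C^{dM}$ near the origin. Therefore $\psi_j$ is a real homogeneous polynomial of degree $j$ in $\xi$. The sum $P_z\defn\sum_{j<q}\psi_j$ is a polynomial of degree less than $q$. Its coefficients depend only on $\pi$, $z$ and the step sizes, and for all $\xi$
\begin{align}\label{eq:growth}
|P_z|\le14\big(1+(80\kappa)^q\big).
\end{align}

We claim that
\begin{align}\label{eq:approx}
|\rho_M(z)-P_z|\le C\big(\gamma+\Gamma(z)\big)\qquad\text{on }G.
\end{align}
On $G$ we have $\|\ip{W_n}{\cdot}\|_{L^q(\pi)}\le1/80$ for every $n$. Hence $\|f^1-1\|\le e^{1/80}-1$ and $\|f^\circ-f^1\|\le2\gamma$, so both $f^1$ and $f^\circ$ lie in the ball where $\Psi_z$ is Lipschitz. There are two cases.
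\begin{itemize}
\item If $\kappa\le1/80$, then $|f^\circ_M(z)-f^1_M(z)|\le2\gamma+\Gamma(z)$, and so $|\rho_M(z)-\psi(1)|\le C(\gamma+\Gamma(z))$. Also $|\psi(1)-P_z|\le14(40\kappa)^q$. Now \eqref{eq:approx} follows from \eqref{eq:kappa}.
\item If $\kappa>1/80$, then $|\ip{W_M}{z}|>1/80$, so $\Gamma(z)\ge\cosh\ip{W_M}{z}\ge1$. This gives $\rho_M(z)\le C\Gamma(z)$. Also $|P_z|\le C\Gamma(z)$ by \eqref{eq:kappa} and \eqref{eq:growth}.
\end{itemize}

\paragraph{Step 3: comparison with Gaussian noise.}
We have $\bP(G^{\mathrm c})\le100\chi$ and $\E[\gamma\ind_G]\le\chi$. Combining \eqref{eq:kappa}--\eqref{eq:approx} gives the first bound below. The same argument applied to $\Psi_V$, with all terms involving $z$ omitted, gives a polynomial $P_V$ of degree less than $q$ that satisfies the second:
\begin{align}\label{eq:transfer}
\big|\E[\rho_M(z)\ind_G]-\E P_z\big|\le C\big(\chi+\delta+\E\Gamma(z)\big),
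\qquad
\big|R^{-2}\,\E V_M-\E P_V\big|\le C(\chi+\delta).
\end{align}
For the second bound we also used $0\le V_M\le R^2$ on $G^{\mathrm c}$.

By $q$-wise independence, $\E P_z$ and $\E P_V$ do not change if the coordinates are made fully independent with law $\nu$. The Gaussian run of Lemma~\ref{lem:gauss}, which we mark by a superscript $\mathsf g$, is a run with such noise and with perturbations $\sqrt{h_n}(g_n-\xi_n)$. By \eqref{eq:quant}, these satisfy
\[
R\sum_{n<M}\sqrt{h_n}\,\E|g_n-\xi_n|\le\sqrt{3\alpha dM}\,2^{-b/4}\le\delta .
\]
Together with \eqref{eq:iid}, an application of \eqref{eq:transfer} to the Gaussian run gives
\[
\E P_z\le\E\rho^{\mathsf g}_M(z)+C\delta,\qquad\big|\E P_V-R^{-2}\,\E V^{\mathsf g}_M\big|\le C\delta .
\]
Set $D=C_1(V_0-\E V^{\mathsf g}_M)/N+C(\chi+\delta)$ with $C$ large enough. Lemma~\ref{lem:gauss} shows that $D\ge0$ and $\E[\rho_M(z)\ind_G]\le1+D+C_2\E\Gamma(z)$. The upper bound on $D$ follows from $|\E V_M-\E V^{\mathsf g}_M|\le CR^2(\chi+\delta)$ and $R^2\le N$. \qed

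\subsection{Proof of Lemma~\ref{lem:long}}

Let $W_{j,1},\dots,W_{j,M}$ be the partial noise sums within block $j$, and put
\[
U(z)\defn\sum_{j<B}\max_{n\le M}|\ip{W_{j,n}}{z}| .
\]
Let $\cS$ be the event that $U(z)\le K/20$ for all $z\in A_0$ and \emph{all} values of the short seeds.

For fixed $z\in A_0$ and fixed short seeds, $U(z)$ is the maximum of $(2M)^B$ linear forms in $K$-wise independent coordinates. Each form has a coefficient vector of norm at most $R$. By \eqref{eq:moment}, it exceeds $K/20$ with probability at most $(20R/\sqrt K)^K\le e^{-K}$. Thus, for $C_K$ large enough,
\[
\bP(\cS^{\mathrm c})\le2^{Bqb}(2M)^Be^{\Lambda/10}e^{-K}\le\delta .
\]
The function $U$ is a seminorm. By \eqref{eq:crude} and convexity, on $\cS$ we have $U(z)\le K/20+1$ for all $z\in\cZ$.

Fix $z\in\cZ$, and regard $\Phi(\xi)\defn\prod_{j<B}(1+C_2\Gamma_j(z))$ as a function of the noise. The short seeds are independent, so $F_B(z)=\E[\Phi(\xi)\mid S]$. The Taylor series of $\varphi$ has only even powers, with nonnegative coefficients. Hence $\Phi=1+\sum_{i\ge1}\Phi_i$, where each $\Phi_i$ is a nonnegative homogeneous polynomial of degree $i$. It follows that
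\begin{align}\label{eq:split}
\Phi(\xi)-1\le\sum_{i=1}^K\Phi_i(\xi)+2^{-K}\Phi(2\xi).
\end{align}

The sum in \eqref{eq:split} is nonnegative and has the same expectation as under full independence. By \eqref{eq:iid}, that expectation is at most $(1+C_2\delta)^B-1\le CB\delta$. For the last term, use $\varphi(2u)\le(160q)^qe^{3|u|}$. On $\cS$ this gives
\[
2^{-K}\Phi(2\xi)\le2^{-K}\exp\big(CBqb+3K/20+3\big)\le\delta
\]
when $C_K$ is large enough. Multiplying \eqref{eq:split} by $\ind_\cS$ and taking expectations finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

Apply Lemma~\ref{lem:block} to block $j$, started from $\pi_{jM}$, conditionally on $S,Y_0,\dots,Y_{j-1}$. Denote the resulting quantities by $G_j$, $\chi_j$ and $D_j$. Let $\epsilon_j$ be $R$ times the sum of $|e_n|$ over the block. Define
\[
w_0=\ind_\cS,\qquad w_{j+1}=w_j\,\frac{\ind_{G_j}(1-\epsilon_j)}{1+D_j},\qquad w=w_B .
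\]
These weights are nonincreasing and lie in $[0,1]$.

The function $\Gamma_j$ depends only on $S$ and $Y_j$, so its conditional expectation is $\overline\Gamma_j$, a function of $S$ alone. Lemma~\ref{lem:block} and induction on $j$ therefore give
\begin{align}\label{eq:super}
\E[w_j\rho_{jM}(z)\mid S]\le\ind_\cS F_j(z),\qquad z\in\cZ .
\end{align}
Taking $j=B$ and using Lemma~\ref{lem:long} proves the first assertion.

For the second, \eqref{eq:super} and the identity $C_2F_j\overline\Gamma_j=F_{j+1}-F_j$ give
\[
\sum_{j<B}\E\Big[w_j\int\Gamma_j\,\dd\pi_{jM}\Big]
\le\int\E\Big[\ind_\cS\sum_{j<B}F_j\overline\Gamma_j\Big]\dd\pi
\le\int\E\big[\ind_\cS(F_B-1)\big]\dd\pi\le CB\delta .
\]
Moreover $w_j\min\{1,\epsilon_j\}\le\min\{w_j-w_{j+1},\epsilon_j\}$. By the definition of $\chi_j$, these two bounds imply
\begin{align}\label{eq:chi}
\sum_{j<B}\E[w_j\chi_j]\le CB\delta+\E\min\Big\{1,\sum_{j<B}\epsilon_j\Big\}.
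\end{align}

Next, $w_j-w_{j+1}\le w_j(\ind_{G_j^{\mathrm c}}+\min\{1,\epsilon_j\}+D_j)$. The conditional expectation of the right side is at most $w_j(101\chi_j+D_j)$. Inserting the bound on $D_j$, we obtain
\[
\E[1-w]\le CB\delta+C\sum_{j<B}\E[w_j\chi_j]+\frac{C_1}{N}\,\E\sum_{j<B}w_j\big(V_{jM}-V_{(j+1)M}\big).
\]
The last sum is at most $V_0\le R^2$, because the weights are nonincreasing and the variances are nonnegative. Now use \eqref{eq:chi} and $B\delta\le R^2/N$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $\cE$ be the event that $R\sum_n|e_n|\le1$ and that $|\ip{W_n}{u}|\le5\sqrt\Lambda\,|u|$ for all $n\le N$ and all points $u$ of the covering set. By \eqref{eq:moment} with $j=2\Lambda\le K$, the second condition fails with probability at most $Ne^{\Lambda/10}e^{-2\Lambda}\le\delta$. Markov's inequality handles the first condition.

On $\cE$, \eqref{eq:crude} shows that every $v$ in the support satisfies
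\[
|\ip{\vartheta_n}{v}|\le a_n|v|+2,\qquad\text{where}\quad a_n\defn6\sqrt\Lambda+\sum_{i<n}h_i|m_i| .
\]
Jensen's inequality gives $\int|v|^2\dd\pi\le32\Lambda$. A second application shows that the denominator in \eqref{eq:run} is at least $e^{-Ca_n^2}$. Hence
\begin{align}\label{eq:rho}
\rho_n(v)\le\exp\big(a_n|v|+Ca_n^2-t_n|v|^2/2\big).
\end{align}
Since $a_n|v|\le|v|^2/32+8a_n^2$, we get $\int e^{|v|^2/32}\dd\pi_n\le e^{Ca_n^2}$, and thus $|m_n|\le Ca_n$. So $a_{n+1}\le(1+Ch_n)a_n$. As $\sum_nh_n=1$, it follows that $a_n\le C\sqrt\Lambda$ for all $n\le N$, with a constant that does not depend on $C_r$.

For large $C_r$ we now have $|\vartheta_n-W_n|\le a_n\le r$. Also, by \eqref{eq:rho}, $e^{t_n|v|^2/2+|v|+1}\rho_n(v)\le e^{|v|^2/32}$ whenever $|v|>r/2$. The integral in \eqref{eq:tail} is therefore at most
\[
e^{-r^2/128}\int e^{|v|^2/16}\dd\pi\le e^{2\Lambda-r^2/128}\le\delta .
\]
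This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Take $M=\lceil C/\varepsilon\rceil$, so that $T=12LBM=O(kL^3/\varepsilon)$. For suitable constants, the right side of \eqref{eq:main} and the resolution $2^{-L}\le1/T$ are both at most $\varepsilon/3$. Since $|\widehat X-X|\le2$, the coupling of Theorem~\ref{thm:main} satisfies $\E|\widehat X-X|\le\varepsilon$. Under the separation assumption, $X$ is the unique point of $\cX$ nearest to $\widehat X$ whenever $|\widehat X-X|\le2^{-L}$. This gives the TV bound. \qed

\end{document}
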